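\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Hard}{\mathrm{Hard}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Why Weak Rollouts Suffice:\\
Sharp Statistical Provability without an Optimal-Value Oracle}
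\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned theorem provers are trained on rollouts of imperfect provers, but the
statistical provability theorem of Sonoda, Akiyama and Uezato requires rollouts
of an optimal one. It bounds the provability gap by the learned prover's average
proof length times an error of order $n^{-1/(d+2)}$, where $n$ is the effective
number of labels per depth and $d$ is the dimension. We remove the optimality
requirement and determine the minimax rates. Let the labels come from any base
prover with Lipschitz action values. We give a prover with no tuning parameters
for which the probability that the base prover succeeds while the learned prover
fails is at most $13(\Lambda^{d/2}/n)^{1/(d+1)}$. Here $\Lambda$ is at most the
\emph{base} prover's average truncated proof length. Thus, with $B$ verifier
calls, $n\asymp B^{d/2}/p^{d+1}$ suffices for theorems that the base prover
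solves with probability $p$, and we prove that it is necessary. For learners that
do not consult the base prover, including regression followed by greedy proving,
the answer is $B^{d+2}/p^{d+1}$ up to a logarithm. For $d\ge3$, our upper bound
needs no coverage condition if the training pairs come from the base prover
itself. With optimal rollouts, the original polynomial rate improves to $e^{-n}$.
\end{abstract}

\section{Introduction}

A common way to improve a reasoning model is to run it from intermediate states,
record which runs succeed, and use these outcomes to guide later attempts
\citep{wang2024}. A proof assistant makes each outcome reliable. The statistical
question is how many outcomes are needed before a prover that rarely succeeds can
be turned into one that usually does.

\citet{sonoda2026a} introduced \emph{statistical provability} to study learned
provers under a verifier budget. Their main theorem treats offline action-value
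regression followed by greedy proving. It assumes that each label has the
\emph{optimal} action value as its mean, which they identify as an idealization.
Since the verifier is deterministic, such a label is an exact answer to a bounded
provability question. One can charge the bias of real rollouts to the
approximation error, but the bound becomes vacuous once the rollouts succeed less
than half the time after some correct first step.

We instead work with the action values of the prover that produced the labels.
Its success probability is a martingale along its own runs, and a proof is found
if this probability is kept away from zero. Greedy selection can lose a full
estimation error at every step. Filtering the base prover's proposals is safer,
because errors then add in squares. Moreover, filtering needs no value estimate:
a stored label can itself be the coin that accepts or rejects a proposal. Label
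noise then does not accumulate along the proof.

\paragraph{Contributions.}
\begin{itemize}
\item In the original oracle model, we strengthen the bound of
\citet{sonoda2026a} for their own estimator (Proposition~\ref{prop:oracle}) and
obtain an exponential rate (Theorem~\ref{thm:main}(d)).
\item We replace the oracle by an arbitrary base prover
(Theorem~\ref{thm:main}(a)--(c)). The filtering bound has sample exponent
$1/(d+1)$ and grows more slowly than the square root of the proof length.
\item We derive that bound from an inequality with no smoothness or coverage
hypothesis (Theorem~\ref{thm:general}).
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). In the worst case,
ignoring the base prover at test time costs a factor $B^{d/2+2}$ in labels.
\end{itemize}

\section{Proof Search with a Base Prover}

\paragraph{Reachability model.}
We use the model of \citet{sonoda2026a}. It consists of states $\calX$, actions
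$\calA$, a deterministic verifier $F:\calX\times\calA\to\calX$, a solved set
$\G$, a budget of $B$ verifier calls, and a law $q_0$ on a set of initial states.
A run follows $X_{s+1}=F(X_s,A_s)$ until the hitting time $T_\G$ of $\G$. Let
$V_t^\pi(x)$ be the probability that $\pi$ solves $x$ with $t$ calls remaining.
Put $V_t^*=\sup_\pi V_t^\pi$ and $Q_t^*=V_{t-1}^*\circ F$, and write
\[
\SP^\pi=\EE_{q_0}V_B^\pi(X),\qquad
\Gap(\pi)=\EE_{q_0}V_B^*(X)-\SP^\pi,\qquad
\Len^\pi=\EE_{q_0}^\pi[T_\G\wedge B].
\]
At remaining horizon $t$, the candidate pairs form a compact metric space
$(\calC_t,\rho_t)$ with $\calC_t\subseteq\calX\times\calA$ and compact slices
$\calA_t(x)=\{a:(x,a)\in\calC_t\}$. All maps and tie-breaking rules are taken to
be measurable.

\paragraph{The oracle bound.}
Let $\hat\pi$ maximize a score $\widehat Q_t$ over the candidates, and suppose
that the candidates always include an optimal action. The main theorem of
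\citet{sonoda2026a} shows that, with high probability, their regression estimator
satisfies $\sup_{\calC_t}|\widehat Q_t-Q_t^*|\le\eps_t$ and therefore
\begin{equation}\label{eq:old}
\Gap(\hat\pi)\le2\sum_{s=1}^B\PP_{q_0}^{\hat\pi}(T_\G\ge s)\,\eps_{B-s+1}.
\end{equation}
With $N$ labels per depth, $\eps_t$ is an approximation error plus
$\widetilde O(N^{-1/(d+2)})$. A margin condition improves $\eps_t$ to a power
$\eps_t^{\beta+1}$. Because $Q_t^*$ takes only the values $0$ and $1$, more is
true.

\begin{proposition}[Oracle labels give a threshold]\label{prop:oracle}
Under the same hypotheses and on the same event,
\[
\Gap(\hat\pi)\le\sum_{s=1}^B\PP_{q_0}^{\hat\pi}(T_\G\ge s)\,
\one[\eps_{B-s+1}\ge1/2].
\]
\end{proposition}

Since $\one[\eps\ge1/2]\le(2\eps)^{\beta+1}$ for all $\beta\ge0$, this implies
\eqref{eq:old} and fast rates of every order, with no margin condition. The proof
is elementary. It shows that the oracle removes most of the statistical
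difficulty, which is why we now dispense with it.

\paragraph{Base provers.}
A base prover is any randomized Markov policy $\mu=(\mu_t)_{t\le B}$. Its action
value $Q_t^\mu=V_{t-1}^\mu\circ F$ ranges over $[0,1]$ and satisfies
\begin{equation}\label{eq:mart}
V_t^\mu(x)=\int Q_t^\mu(x,a)\,\mu_t(da\mid x)\qquad(x\notin\G).
\end{equation}
Call $(t,x)$ \emph{dead} if $V_t^\mu(x)=0$, and \emph{live} if it is neither dead
nor solved. No state is live at $t=0$. Let $T_\circ$ be the first $s$ for which
$(B-s,X_s)$ is not live. Our length parameter is
\[
\Lambda=\EE_{q_0}^\mu[T_\circ]\le\Len^\mu\le B .
\]
Unlike the multiplier in \eqref{eq:old}, it is fixed before training. We also use
\[
\Hard(p)=q_0\bigl(V_B^*=1,\ V_B^\mu<p\bigr),\qquad
\Miss(\pi)=\EE_{q_0}\bigl[V_B^\mu(X)\,(1-V_B^\pi(X))\bigr].
\]
The first is the mass of provable theorems that $\mu$ solves with probability
below $p$. The second is the probability that $\mu$ succeeds and an independent
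run of $\pi$ fails on the same theorem.

\section{Offline Learning from Rollout Labels}

At each horizon $t$ the learner receives query pairs
$Z_{t,1},\dots,Z_{t,N}\in\calC_t$. Each has one label $Y_{t,i}$, recording whether
a rollout of $\mu$ after that pair succeeded. Below, $\EE\Gap$ and $\EE\Miss$ are
expectations over these data.

\begin{assumption}[Depth-wise rollout model]\label{ass:main}
There are $d\ge1$ and $\kappa\in(0,1]$ such that, for $t=1,\dots,B$:
\begin{enumerate}
\item[(A1)] $\mu_t(\calA_t(x)\mid x)=1$ at every live $(t,x)$ that can be reached
from an initial state by candidate actions.
\item[(A2)] Given all query pairs, all labels are independent and
$Y_{t,i}\sim\mathrm{Bernoulli}(Q_t^\mu(Z_{t,i}))$.
\item[(A3)] $|Q_t^\mu(z)-Q_t^\mu(z')|\le\rho_t(z,z')$ on $\calC_t$.
\item[(A4)] All query pairs are independent, $Z_{t,i}\sim q_t$, and every closed
ball of radius $r\in(0,1]$ in $\calC_t$ has $q_t$-mass at least $\kappa r^d$.
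\end{enumerate}
We call $n=\kappa N$ the effective number of labels.
\end{assumption}

\paragraph{Relation to the oracle model.}
The conditions of \citet{sonoda2026a} correspond to the case in which $\mu$ plays
their retained optimal action. To match notation, multiply their metric by a
Lipschitz constant $L_t$ of $Q_t^*$, chosen so that their mass bound $c_tr^{d_t}$
holds for $r\le1/L_t$. Then take $\kappa=\min_tc_tL_t^{-d_t}$ and
$d=\max\{1,d_1,\dots,d_B\}$. We spend the label budget on one label per query and
sample the depths independently. No continuity of $F$ or $\mu$ is assumed.

\paragraph{The filter prover.}
At an unsolved state $x$ with horizon $t$, mark all labels of horizon $t$ as
unread and repeat the following steps.
\begin{enumerate}
\item Draw a proposal $a\sim\mu_t(\cdot\mid x)$.
\item Read the unread label whose query pair is nearest to $(x,a)$, breaking ties
by index.
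\item If the label is $1$, send $a$ to the verifier and move on. Otherwise discard
$a$.
\end{enumerate}
The prover gives up if it runs out of labels or draws a proposal outside
$\calA_t(x)$. It makes one verifier call per step and needs no knowledge of $d$,
$\kappa$, $\Lambda$ or the scale of $\rho_t$.

\paragraph{Tournament and greedy provers.}
The \emph{tournament prover} draws logarithmically many filtered proposals and
selects one by knockout duels, which are also decided by unread labels. The
\emph{greedy prover} maximizes a local average of labels and never consults $\mu$.
Both make one verifier call per step. Appendices~\ref{app:tournament}
and~\ref{app:greedy} specify them.

\begin{theorem}[Rollouts of any base prover imply statistical provability]
\label{thm:main}
Suppose Assumption~\ref{ass:main} holds. Let $\delta\in(0,1)$ and
$\ell=\log(4BN/\delta)$.
\begin{enumerate}
\item[(a)] The filter prover satisfies
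\[
\EE\,\Miss(\hat\pi)\le13\left(\frac{\Lambda^{d/2}}{n}\right)^{1/(d+1)}.
\]
\item[(b)] For a universal constant $C$, with probability at least $1-\delta$ the
tournament prover satisfies
\[
\Gap(\hat\pi)\le
\Hard\Bigl(C\ell^3\bigl(B^{d/2}/n\bigr)^{1/(d+1)}\Bigr)+\delta .
\]
\item[(c)] With probability at least $1-\delta$, the greedy prover satisfies
\[
\Gap(\hat\pi)\le\Hard\Bigl(130\bigl(B^{d+2}\ell/n\bigr)^{1/(d+1)}\Bigr).
\]
\item[(d)] If $V_t^\mu=V_t^*$ for all $t$, then greedy proving with the score
$\widehat Q_t(z)=\max_iY_{t,i}(1-\rho_t(z,Z_{t,i}))_+$ satisfies
\[
\EE\,\Gap(\hat\pi)\le e^{-n}\,\EE\,\Len^{\hat\pi}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Reading the bounds.}
Part (d) is the direct comparison with \eqref{eq:old}. It uses the same kind of
labels and the same test-time resources, and replaces a polynomial rate by an
exponential one. Part (c) keeps those resources and drops the oracle. Parts (a)
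and (b) also draw proposals from $\mu$, which is natural when $\mu$ is the model
that generated the data.

\paragraph{Outline of the proof.}
If each label had mean exactly $Q_t^\mu(x,a)$, the filter prover would simulate
$\mu$ conditioned on success for as long as its labels lasted. Its error comes
from reading labels at other pairs. For $j\le N$, let $b_{t,j}(z)$ be the largest
value of $|Q_t^\mu(Z_{t,i})-Q_t^\mu(z)|$ among the $j$ query pairs nearest to $z$.
For $j>N$, let $b_{t,j}=1$.

\begin{theorem}[Occupancy bound with squared errors]\label{thm:general}
Assume only \textup{(A1)} and \textup{(A2)}, and fix arbitrary query pairs. Let
$\theta\in(0,1]$, and let $\Gamma$ be an independent geometric variable on
$\{1,2,\dots\}$ with mean $2/\theta$. In expectation over the labels, the filter
prover satisfies
\begin{equation}\label{eq:general}
\EE\,\Miss(\hat\pi)\le2\theta+\frac{21}{\theta}\,
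\EE_{q_0}^\mu\Bigl[\sum_{s<T_\circ}b_{B-s,\Gamma}(X_s,A_s)^2\Bigr].
\end{equation}
\end{theorem}

The proof applies a strictly convex function to the failure probability. The gain
from convexity absorbs the first-order effect of the bias. Under (A3) and (A4),
$b_{t,\Gamma}$ has order $(n\theta)^{-1/d}$, and optimizing $\theta$ gives part
(a). For part (b), the duels make a high negative power of the shifted base value
a supermartingale. Appendix~\ref{app:proofs} gives all proofs.

\begin{corollary}[One run against $k$ runs]\label{cor:pass}
\textup{(i)} Under Assumption~\ref{ass:main}, the filter prover satisfies, for
every $k\ge1$,
\[
\EE\,\SP^{\hat\pi}\ge\EE_{q_0}\bigl[1-(1-V_B^\mu(X))^k\bigr]
-13k\bigl(\Lambda^{d/2}/n\bigr)^{1/(d+1)} .
\]
\textup{(ii)} Let $d\ge3$ and drop the mass bound in \textup{(A4)}. Suppose
instead that $q_t$ is the law of $(X_{B-t},A_{B-t})$ under $\PP_{q_0}^\mu$ given
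$T_\G>B-t$, and that for each $r\in(0,1]$ the set $\calC_t$ splits into at most
$r^{-d}/\kappa$ parts of diameter at most $r$. Then Theorem~\ref{thm:main}(a) and
part \textup{(i)} hold with $13$ replaced by $23$ and $\Lambda$ by $\Len^\mu$.
\end{corollary}

\section{What the Bounds Say About Prover Design}

\paragraph{Offline labels replace verifier calls.}
The first term in Corollary~\ref{cor:pass}(i) is the pass@$k$ score of the base
prover, which may use $kB$ verifier calls. One filtered run uses at most $B$
calls. It comes within $\eps$ of that score for all $k$ up to order
$\eps(n/\Lambda^{d/2})^{1/(d+1)}$.

\paragraph{Only the base prover's occupancy matters.}
The error in \eqref{eq:old} is uniform over all candidates and is weighted by the
learned prover's trajectory. The error in \eqref{eq:general} is an average over
runs of $\mu$. This is why Corollary~\ref{cor:pass}(ii) needs no separate
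exploration distribution.

\paragraph{Fitted scores can also be used as filters.}
Let $\widehat Q_t$ be any fixed $[0,1]$-valued scores, from any hypothesis class,
and accept each proposal with probability $\widehat Q_t(x,a)$. Under (A1), the
proof of Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:plugin}
\Miss(\hat\pi)\le13\Bigl(\EE_{q_0}^\mu\sum_{s<T_\circ}
\bigl(\widehat Q_{B-s}-Q_{B-s}^\mu\bigr)^2(X_s,A_s)\Bigr)^{1/2}.
\end{equation}
At the regression rate $n^{-1/(d+2)}$, the right side has order
$\sqrt\Lambda\,n^{-1/(d+2)}$. Reading labels directly improves both exponents.

\section{Hard Instances and Scaling Laws}

A \emph{learner} is any randomized rule that chooses each action from the training
data and the states seen so far. It knows $q_0$, $\calC_t$, $\rho_t$ and $q_t$,
but is not given $F$. It is \emph{informed} if it is also given a complete
description of $\mu$, and \emph{uninformed} otherwise. Regression followed by
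greedy proving is uninformed.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $d\ge1$, $B\ge2$ and $N\ge1$ be integers. Let $0<\kappa\le3^{-d}/4$ and
$0<p\le1/4$. Fix a learner, and suppose that either
\begin{enumerate}
\item[(a)] it is informed and $p\le10^{-3}(B^{d/2}/n)^{1/(d+1)}$, or
\item[(b)] it is uninformed and $p\le10^{-3}(B^{d+2}/n)^{1/(d+1)}$.
\end{enumerate}
Then some instance satisfying Assumption~\ref{ass:main}, with two actions and one
initial state $x_0$, has $V_B^\mu(x_0)=p$ and $\EE\,\Gap(\hat\pi)\ge1/8$.
\end{theorem}

These instances have $\Lambda\le B$ and $\EE\,\Miss(\hat\pi)\ge p/8$. So in this
parameter range the minimax value of $\EE\,\Miss$ is
$\min\{1,B^{d/2}/n\}^{1/(d+1)}$, up to universal constants.

\paragraph{Label complexity.}
The table shows how large $n$ must be to prove, with probability $0.9$, a theorem
with base success probability $p\le1/4$. It omits factors depending only on $d$,
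and logarithms in the first two rows. The first row is what the regression rate
of \citet{sonoda2026a} yields when applied to $Q^\mu$, since a greedy step lowers
$V^\mu$ by at most $2\eps_t$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Method & Sufficient & Necessary\\
\midrule
Uniform regression bound, then greedy & $B^{d+2}/p^{d+2}$ & \\
Best uninformed learner (greedy prover) & $B^{d+2}/p^{d+1}$ & $B^{d+2}/p^{d+1}$\\
Best informed learner (filter prover) & $B^{d/2}/p^{d+1}$ & $B^{d/2}/p^{d+1}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Workloads with a polynomial tail.}
Power laws for pass@$k$ have been traced to polynomial lower tails of the
per-problem success probability \citep{schaeffer2025}. For such workloads we obtain
the minimax provability gap.

\begin{corollary}[Minimax provability gap]\label{cor:tail}
Let $d,B,N,\kappa$ be as in Theorem~\ref{thm:lower}, and let $\beta>0$. Consider
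the instances satisfying Assumption~\ref{ass:main} and $\Hard(u)\le u^\beta$ for
all $u>0$. Up to constants depending on $\beta$ and powers of $\log(BN)$, the
minimax value of $\EE\,\Gap$ is
\[
\min\{1,B^{d/2}/n\}^{\beta/(d+1)}\ \text{ (informed)},\qquad
\min\{1,B^{d+2}/n\}^{\beta/(d+1)}\ \text{ (uninformed)}.
\]
For $\beta<1$, the filter prover attains the first rate with no logarithmic factor.
\end{corollary}

\section{Related Work}

\paragraph{Statistical provability.}
The model and the bound \eqref{eq:old} are due to \citet{sonoda2026a}. Their
companion paper \citep{sonoda2026b} studies imitation of successful traces and
notes that optimal values are binary. Exponentially small regret under a hard
action gap is known in offline reinforcement learning \citep{hu2021}.
Proposition~\ref{prop:oracle} and Theorem~\ref{thm:main}(d) are in that spirit.

\paragraph{Rollouts and guided generation.}
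Acting greedily on a base policy's values is the rollout method of
\citet{bertsekas1997}; \citet{laidlaw2023} bound its sample complexity for the
random policy in deterministic MDPs. Reweighting proposals by predicted success is
also standard \citep{yang2021}. \citet{rohatgi2025} show that a multiplicative
value error $\eps$ can then cause a sampling error of order $\eps\sqrt B$, and
they avoid this by backtracking. \citet{zhu2026} bound the sampling error of one
guided run by $2B\eps$ under a Bellman-error condition. They and
\citet{golowich2026} also analyze particle methods. \citet{sunkaraneni2026}
amplify weak proposers using critics and comparators of assumed quality. These
guarantees for guided generation take the accuracy of the guide as an input.

\paragraph{Borrowed techniques.}
Consuming the nearest unused sample comes from model-free Monte Carlo policy
evaluation \citep{fonteneau2010}. Selecting an option by flipping coins of unknown
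bias is the Bernoulli race of \citet{dughmi2017}, and our duels are the classical
gambler's ruin. That squared errors add along trajectories is familiar from
Hellinger analyses of imitation learning \citep{foster2024}. The nearest-neighbor
distance estimates follow standard arguments \citep{gyorfi2002}, as does the use
of independently signed bumps in lower bounds \citep{tsybakov2009}.

\paragraph{Positioning.}
To our knowledge, the new results are the two minimax label complexities, their
separation, and the bound \eqref{eq:general}. The latter allows additive errors
and values equal to zero, and it needs no bound on the ratio $Q_t^\mu/V_t^\mu$.

\section{Conclusion}

Statistical provability does not require optimal rollouts. With labels from a base
prover, one can prove the theorems whose base success probability exceeds a
constant multiple of $(B^{d/2}/n)^{1/(d+1)}$, and in the worst case no learner
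does better. Reaching this threshold requires using the base prover itself, in
addition to its labels.

\paragraph{Limitations.}
As in the original model, the budget counts verifier calls only. The filter prover
draws about $1/V_t^\mu(x)$ proposals at a state, so we claim no saving in model
calls. The rates rely on smoothness of $Q^\mu$ and deteriorate with $d$. The lower
bounds concern binary outcome labels at i.i.d.\ queries. They do not cover
learners that see whole rollout traces or choose their queries.

\paragraph{Future work.}
It remains to determine the rates under those richer forms of feedback, and the
exact logarithmic factors in Theorem~\ref{thm:main}(b) and (c).

\appendix
\section{Technical Details and Proofs}\label{app:proofs}

\subsection{Oracle labels}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Suppose $\hat\pi$ fails on a provable instance. Then at some step $s$, with
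$t=B-s+1$, its state $x$ is unsolved, $V_t^*(x)=1$, and its action $\hat a$ has
$Q_t^*(x,\hat a)=0$. The retained optimal action $a^*$ gives
\[
1-\eps_t\le\widehat Q_t(x,a^*)\le\widehat Q_t(x,\hat a)\le\eps_t .
\]
So $\eps_t\ge1/2$ and $T_\G\ge s$. Take a union bound over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Almost surely $Y_{t,i}=Q_t^*(Z_{t,i})$. By (A3), pairs at distance less than $1$
have the same value. Hence a pair with positive score has value $1$.

At a live $(t,x)$, (A1) provides a candidate $a^*$ with value $1$. Its score is
positive unless the open unit ball around $(x,a^*)$ contains no query pair. That
ball has mass at least $\kappa$, so this has probability at most
$(1-\kappa)^N\le e^{-n}$. The run before step $s=B-t+1$ is independent of the data
of horizon $t$. Provability is therefore lost at step $s$ with probability at most
$e^{-n}\,\EE\,\PP_{q_0}^{\hat\pi}(T_\G\ge s)$. Sum over $s$.
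\end{proof}

\subsection{The filter prover}

Fix the query pairs. Let $f_t(x)$ be the failure probability of the filter prover
from $(t,x)$, averaged over its proposals and the labels. Define
\[
\psi(y)=y+y^2,\qquad W_t(x)=V_t^\mu(x)\,\psi(f_t(x)).
\]
Then $V_t^\mu f_t\le W_t\le2V_t^\mu$, and $W_t=0$ on $\G$.

\begin{lemma}[One-step inequality]\label{lem:step}
Let $(t,x)$ be as in \textup{(A1)}, with $V_t^\mu(x)\ge\theta$. For
$A\sim\mu_t(\cdot\mid x)$ independent of $\Gamma$,
\[
W_t(x)\le\EE\Bigl[W_{t-1}(F(x,A))+\bigl(\theta-Q_t^\mu(x,A)\bigr)_+
+\frac{21}{\theta}\,b_{t,\Gamma}(x,A)^2\Bigr].
\]
\end{lemma}

\begin{proof}
Write $V=V_t^\mu(x)$ and $Q(a)=Q_t^\mu(x,a)$. Let $\mu[\cdot]$ and $\|\cdot\|$
denote the mean and the $L^2$ norm under $\mu_t(\cdot\mid x)$. Set
\[
\phi(a)=f_{t-1}(F(x,a)),\qquad\bar\phi=\mu[Q\phi]/V,\qquad\zeta=\phi-\bar\phi .
\]
By \eqref{eq:mart}, $\bar\phi\in[0,1]$, $|\zeta|\le1$ and $\mu[Q\zeta]=0$. The
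sequence $e_j=\|b_{t,j}(x,\cdot)\|$ is nondecreasing and equals $1$ for $j>N$. Let
$j_0\le N$ be the number of indices $j$ with $e_j\le V/2$.

\emph{Step 1: the effect of biased labels.}
Let $a_1,a_2,\dots$ be the i.i.d.\ proposals. Let $R$ be the index of the accepted
one, with $R=\infty$ if none is accepted. Consider try $j\le N$ on the event
$R\ge j$. Only $j-1$ labels have been read, so the next label belongs to one of the
$j$ pairs nearest to $(x,a_j)$. Its index is determined by $a_j$ and the earlier
tries. By (A2), its conditional mean $\alpha_j$ given these satisfies
$|\alpha_j-Q(a_j)|\le b_{t,j}(x,a_j)$.

The proposal $a_j$ is independent of $\{R\ge j\}$. This has two consequences.
First, for $j\le j_0$ we have $\PP(R=j\mid R\ge j)\ge V-e_j\ge V/2$, so
\[
\PP(R\ge j)\le(1-V/2)^{j-1}\qquad(j\le j_0+1).
\]
Second, using $\mu[Q\zeta]=0$ and Cauchy--Schwarz,
\[
\EE\bigl[\zeta(a_j)\one[R=j]\bigr]
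=\EE\bigl[\one[R\ge j]\,\zeta(a_j)(\alpha_j-Q(a_j))\bigr]
\le\PP(R\ge j)\,\|\zeta\|\,e_j .
\]
The labels of later steps are independent of this step. So after accepting $a$,
the prover fails with probability $\phi(a)$. Bounding the failure probability by
$1$ on $\{R>j_0\}$, we obtain
\[
f_t(x)-\bar\phi\le\|\zeta\|\sum_{j\le j_0}(1-V/2)^{j-1}e_j+(1-V/2)^{j_0}.
\]
Let $\Gamma'$ be geometric with mean $2/V$, and put
$\bar e=(\EE\,e_{\Gamma'}^2)^{1/2}$. The sum is at most $2\bar e/V$. The last term
equals $\PP(\Gamma'>j_0)=\PP(e_{\Gamma'}>V/2)$, which is at most $4\bar e^2/V^2$.
Thus
\begin{equation}\label{eq:first}
V\bigl(f_t(x)-\bar\phi\bigr)\le2\bar e\|\zeta\|+4\bar e^2/V .
\end{equation}

\emph{Step 2: convexity.}
Since $\mu[Q\zeta]=0$,
\[
\mu[W_{t-1}(F(x,\cdot))]=\mu[Q\psi(\phi)]=V\psi(\bar\phi)+\mu[Q\zeta^2].
\]
The function $\psi$ is increasing and $3$-Lipschitz on $[0,1]$. Use
\eqref{eq:first}, then $6\bar e\|\zeta\|\le\theta\|\zeta\|^2+9\bar e^2/\theta$ and
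$V\ge\theta$:
\begin{align*}
W_t(x)-\mu[W_{t-1}(F(x,\cdot))]
&\le-\mu[Q\zeta^2]+6\bar e\|\zeta\|+12\bar e^2/V\\
&\le\mu[(\theta-Q)\zeta^2]+21\bar e^2/\theta
\le\mu[(\theta-Q)_+]+21\bar e^2/\theta .
\end{align*}
Finally, $\Gamma$ stochastically dominates $\Gamma'$, so
$\bar e^2\le\EE\,e_\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Run $\mu$ from $X_0\sim q_0$ and put $M_s=V_{B-s}^\mu(X_s)$. Let $S$ be the first
$s$ with $X_s\in\G$ or $M_s<\theta$. Then $S\le T_\circ\le B$, and
Lemma~\ref{lem:step} applies at every $s<S$. Its middle term is
$(\theta-M_{s+1})_+$, which vanishes unless $s+1=S$. Telescoping gives
\[
\EE\,W_B(X_0)\le\EE\bigl[W_{B-S}(X_S)+(\theta-M_S)_+\bigr]
+\frac{21}{\theta}\,\EE\sum_{s<S}b_{B-s,\Gamma}(X_s,A_s)^2 .
\]
The bracket is $0$ if $X_S\in\G$. Otherwise it is at most
$2M_S+\theta-M_S\le2\theta$. The left side is at least $\EE\,\Miss(\hat\pi)$.
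\end{proof}

\begin{proof}[Proof of \eqref{eq:plugin}]
Repeat the two proofs above with $\alpha_j=\widehat Q_t(x,a_j)$ and
$b_{t,j}=|\widehat Q_t-Q_t^\mu|$ for all $j$. Now $j_0\in\{0,\infty\}$. If
$j_0=\infty$, then $R<\infty$ almost surely and the term $(1-V/2)^{j_0}$ is zero.
We obtain $\Miss(\hat\pi)\le2\theta+21\mathcal E/\theta$, where $\mathcal E$ is the
expectation in \eqref{eq:plugin}. This holds trivially for $\theta>1$ as well. The
infimum over $\theta>0$ is $2\sqrt{42\mathcal E}\le13\sqrt{\mathcal E}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $z\in\calC_t$. By (A4), $\min\{1,\rho_t(z,Z_{t,i})\}$ is stochastically
dominated by $(U_i/\kappa)^{1/d}$, where the $U_i$ are independent and uniform on
$[0,1]$. Their $j$th order statistic has second moment
$j(j+1)/((N+1)(N+2))$. By (A3) and Jensen's inequality,
\[
\EE\,b_{t,j}(z)^2\le\bigl(j(j+1)/n^2\bigr)^{1/d}.
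\]
This also holds for $j>N$, because $n\le N$. Since
$\EE\,\Gamma(\Gamma+1)=8/\theta^2$, a second use of Jensen's inequality gives
\begin{equation}\label{eq:bias}
\EE\,b_{t,\Gamma}(z)^2\le\bigl(8/(n\theta)^2\bigr)^{1/d}.
\end{equation}
Let $\tau=(\Lambda^{d/2}/n)^{1/(d+1)}$, so that $\Lambda n^{-2/d}=\tau^{2+2/d}$.
If $\tau=0$, then $\Miss=0$. If $3\tau>1$, the claim is trivial. Otherwise average
\eqref{eq:general} over the query pairs with $\theta=3\tau$. The result is at most
$6\tau+7(8/9)^{1/d}\tau\le13\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pass}]
(i) Put $y=1-(1-V_B^\mu(x))^k\le\min\{1,kV_B^\mu(x)\}$. Then
\[
y-V_B^{\hat\pi}(x)\le y\,(1-V_B^{\hat\pi}(x))
\le kV_B^\mu(x)(1-V_B^{\hat\pi}(x)).
\]
Take expectations.

(ii) Let $Z\sim q_t$ be independent of the data. For $j\le N$, let $D_j$ be the
distance from $Z$ to its $j$th nearest query pair. Consider the $N+1$ exchangeable
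points $Z,Z_{t,1},\dots,Z_{t,N}$. A point whose $j$th neighbor is farther than $r$
lies in a part containing at most $j$ of these points. So
$\PP(D_j>r)\le j/(nr^d)$ for $r\le1$. With $r_0=(j/n)^{1/d}$,
\[
\EE\,b_{t,j}(Z)^2\le\EE\min\{1,D_j\}^2
\le r_0^2+\int_{r_0}^\infty2r(r_0/r)^d\,dr=\frac{d}{d-2}\,r_0^2\le3(j/n)^{2/d}.
\]
The final bound also holds for $j>N$. Hence \eqref{eq:bias} holds on average over
$z\sim q_t$, with an extra factor $3$. Extend the sum in \eqref{eq:general} to all
$s<T_\G\wedge B$. The preceding proof now applies with $3\Len^\mu$ in place of
$\Lambda$, and $13\sqrt3<23$.
\end{proof}

\subsection{The tournament prover}\label{app:tournament}

\begin{lemma}[Uniform coverage]\label{lem:cover}
Let $h\in(0,1]$, and let $k\ge4\ell$ be an integer with $n(h/4)^d\ge2k$. Fix a
maximal set $\mathcal N_t\subseteq\calC_t$ with pairwise distances greater than
$h/2$. Then $|\mathcal N_t|\le N$. With probability at least $1-\delta/4$, for all
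$t$, every point of $\mathcal N_t$ has $k$ query pairs within distance $h/4$. In
that case every point of $\calC_t$ has $k$ query pairs within distance $h$.
\end{lemma}

\begin{proof}
The balls of radius $h/4$ around $\mathcal N_t$ are disjoint, and each has mass at
least $2k/N$. This bounds $|\mathcal N_t|$. By the multiplicative Chernoff bound,
such a ball contains fewer than $k$ query pairs with probability at most
$e^{-k/4}\le e^{-\ell}$. A union bound gives $BNe^{-\ell}=\delta/4$. By
maximality, every point of $\calC_t$ is within $h/2$ of $\mathcal N_t$.
\end{proof}

\paragraph{Definition of the prover.}
Let $m$ be the least power of two with $m\ge6\ell$, so that $m\le12\ell$. Set
\[
p=260\,m^3\bigl(B^{d/2}/n\bigr)^{1/(d+1)},\qquad K=m\lceil64m^2/p\rceil .
\]
If $p>1$, every prover has $\Gap\le\Hard(p)$, so assume $p\le1$. At $(t,x)$, to
\emph{flip} an action $a$ is to read the unread label $Y$ nearest to $(x,a)$ and
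report heads with probability $(Y+p)/4$. Define samplers recursively.
\begin{itemize}
\item $\mathsf S_1$ draws proposals from $\mu_t(\cdot\mid x)$, flips each once, and
returns the first that shows heads.
\item For $k=2,4,\dots,m$, $\mathsf S_k$ calls $\mathsf S_{k/2}$ twice. It then
repeatedly picks one of the two outputs uniformly at random and flips it. Heads
scores a point for that output. The first to lead by $k$ points is returned.
\end{itemize}
The prover plays the output of $\mathsf S_m$. It gives up if one step needs more
than $K$ flips or a proposal is not a candidate.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix an initial state with $V_B^\mu\ge p$. Stop the run when its state is no longer
live or the prover gives up. Let $\mathcal B$ be the event that it stops unsolved.
We first study an ideal experiment, in which every flip of $a$ independently shows
heads with probability
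\[
P(a)=(Q_t^\mu(x,a)+p)/4\in[p/4,1/2].
\]

\emph{Step 1: dead states are unlikely.}
Ignore the cap $K$. The output $A$ of $\mathsf S_1$ has law proportional to
$P\,d\mu_t(\cdot\mid x)$, so $\EE\,P(A)^{-1}=4/(V_t^\mu(x)+p)$. By the gambler's
ruin formula, $a$ beats $a'$ in a duel with lead $k$ with probability
$P(a)^k/(P(a)^k+P(a')^k)$. The winner $A$ therefore satisfies
\[
\EE[P(A)^{-k}\mid a,a']=\frac{2}{P(a)^k+P(a')^k}\le P(a)^{-k/2}P(a')^{-k/2}.
\]
The two contestants are independent. By induction, the output of $\mathsf S_m$
satisfies
\[
\EE\,(Q_t^\mu(x,A)+p)^{-m}\le(V_t^\mu(x)+p)^{-m}.
\]
Thus $(V^\mu+p)^{-m}$ is a supermartingale along the stopped run. It starts at no
more than $(2p)^{-m}$ and equals $p^{-m}$ at a dead state. A dead state is reached
with probability at most $2^{-m}$.

\emph{Step 2: the cap is rarely reached.}
After a shift and possibly a reflection, the score in a duel with lead $k$ is a
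$\pm1$ walk on $\{0,\dots,2k\}$ with nonnegative drift. Its square gains at least
$1$ in expectation per point. From any score, the expected number of remaining
points is therefore at most $4k^2$. The sampler $\mathsf S_m$ consists of $m$ calls
to $\mathsf S_1$ and $m/k$ duels with lead $k$, for $k=2,4,\dots,m$. Each flip
shows heads with probability at least $p/4$. From any intermediate configuration,
the expected number of remaining flips is thus at most
\[
\frac4p\bigl(m+4m(2m-2)\bigr)\le32m^2/p .
\]
By Markov's inequality, each block of $\lceil64m^2/p\rceil$ flips finishes the step
with conditional probability at least $1/2$. So a step exceeds the cap with
probability at most $2^{-m}$. With Step 1, this gives
$\PP_{\rm ideal}(\mathcal B)\le(B+1)2^{-m}$.

\emph{Step 3: change of measure.}
Put $h=\sqrt{p/(BK)}$. We have $4\ell\le K\le65m^3/p$, and the choice of $p$ gives
\[
np^{d+1}\ge2\cdot4^d(65m^3)^{1+d/2}B^{d/2}.
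\]
Hence $n(h/4)^d\ge2K$. Fix query pairs in the event of Lemma~\ref{lem:cover} with
$k=K$.

Consider the record of proposals, uniform picks and flip outcomes, averaged over
the labels. Each real flip reads a new label, whose index is determined by the
record and whose pair is within distance $h$. Its conditional probability $P'$ of
heads therefore satisfies $|P'-P(a)|\le h/4$. Under the ideal law, the likelihood
ratio of this flip has conditional second moment
\[
1+\frac{(P'-P(a))^2}{P(a)(1-P(a))}\le1+\frac{h^2}{2p}=1+\frac1{2BK}.
\]
There are at most $BK$ flips, and the other entries of the record have the same
conditional laws in both experiments. The full likelihood ratio thus has second
moment at most $e^{1/2}$. By Cauchy--Schwarz and $2^m\ge(4BN/\delta)^4$,
\[
\PP_{\rm real}(\mathcal B)\le\bigl(e^{1/2}(B+1)2^{-m}\bigr)^{1/2}\le\delta^2/2 .
\]
Integrate over the initial state and apply Markov's inequality to the labels. With
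probability at least $1-\delta/2$,
\[
\EE_{q_0}\bigl[\one[V_B^\mu(X)\ge p]\,(1-V_B^{\hat\pi}(X))\bigr]\le\delta .
\]
The remaining initial states contribute at most $\Hard(p)$ to the gap. The two
exceptional events have total probability below $\delta$, and $C=260\cdot12^3$
suffices.
\end{proof}

\subsection{The greedy prover}\label{app:greedy}

\paragraph{Definition of the prover.}
Let $p=130(B^{d+2}\ell/n)^{1/(d+1)}$. As before, assume $p\le1$. Set $h=p/(8B)$
and $k=\lceil256B^2\ell/p\rceil$, and take $\mathcal N_t$ as in
Lemma~\ref{lem:cover}. To score $z$, find its nearest point in $\mathcal N_t$, and
let $\widehat Q_t(z)$ be the average label of the $k$ query pairs nearest to that
point. The prover plays a candidate with the highest score.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We have $k\le257B^2\ell/p$ and $130^{d+1}\ge514\cdot32^d$, so $n(h/4)^d\ge2k$. Let
$\bar Q_t$ be the mean of $\widehat Q_t$ given the query pairs. On the event of
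Lemma~\ref{lem:cover}, $|\bar Q_t-Q_t^\mu|\le h$ everywhere.

Theorem~1 of \citet{hoeffding1963} concerns an average of $k$ independent
$[0,1]$-valued variables with overall mean $y$. It bounds the probability of the
tail beyond $y'$, on either side of $y$, by $e^{-k\,\mathrm{kl}(y',y)}$, where
$\mathrm{kl}$ is the Bernoulli relative entropy. Also
$\mathrm{kl}(y',y)\ge(\sqrt{y'}-\sqrt y)^2$. Take a union bound over the nets.
Except with probability $2BNe^{-\ell}=\delta/2$,
\[
\bigl|\widehat Q_t(z)^{1/2}-\bar Q_t(z)^{1/2}\bigr|
\le\sqrt{\ell/k}\le\frac{\sqrt p}{16B}\qquad\text{for all }t,z .
\]
Work on both events. Suppose the current state is unsolved and $V_t^\mu(x)\ge v$
for some $v\in[p/2,p]$. By (A1) and \eqref{eq:mart}, some candidate has
$Q_t^\mu\ge v$. The greedy action $\hat a$ scores at least as high, so
\[
\bar Q_t(x,\hat a)^{1/2}\ge\sqrt{v-h}-\frac{\sqrt p}{8B}>0 .
\]
Squaring gives $Q_t^\mu(x,\hat a)\ge v-2h-p/(4B)=v-p/(2B)$. From an initial state
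with $V_B^\mu\ge p$, the base value therefore stays at least $p/2$ for the whole
run. Since $V_0^\mu=\one_\G$, the run succeeds.
\end{proof}

\subsection{Lower bounds}

\paragraph{A common family of instances.}
The states are $(t,u)$ with $1\le t\le B$ and $u\in[0,1]^d$, a solved state $\top$,
and an absorbing failure state $\bot$. The actions are $\pm1$. Let $\mathbf e$ be
the first coordinate vector, and let $x_0=(B,p\mathbf e)$. For $t\ge2$ we will
choose $g_t(u,a)\in[0,1]$ and $\mu_t$ such that
\begin{equation}\label{eq:consistent}
\textstyle\sum_a\mu_t(a\mid u)\,g_t(u,a)=u_1 .
\end{equation}
Action $a$ leads from $(t,u)$ to $(t-1,g_t(u,a)\mathbf e)$ if $g_t(u,a)>0$, and to
$\bot$ otherwise. At $t=1$, action $+1$ leads to $\top$, action $-1$ leads to
$\bot$, and $\mu_1(+1\mid u)=u_1$. By induction, $V_t^\mu(t,u)=u_1$, and
$Q_t^\mu=g_t$ for $t\ge2$. In particular $x_0$ is provable and $V_B^\mu(x_0)=p$.

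Let $\calC_t$ consist of the pairs $((t,u),a)$, with metric
$3\|u-u'\|_\infty+\one[a\ne a']$, and of the pair $(\bot,+1)$ at distance $4$ from
all others. Let $q_t$ have density $3^d\kappa$ on each of the two cubes. Put the
remaining mass, which is at least $1/2$, on $(\bot,+1)$. Then (A1) and (A4) hold.
Condition (A3) holds whenever each $g_t(\cdot,a)$ is $3$-Lipschitz for
$\|\cdot\|_\infty$.

We use levels $0=v_0<v_1<\cdots$ with nondecreasing gaps $h_j=v_j-v_{j-1}$, and
bumps
\[
w_j(u)=\bigl(h_j-2\|u-v_j\mathbf e\|_\infty\bigr)_+ .
\]
The sets $\{w_j>0\}$ are disjoint and have volume at most $h_j^d$. On
$\{w_j>0\}$,
\begin{equation}\label{eq:range}
u_1\ge v_j/2,\qquad v_{j-1}\le u_1-w_j(u),\qquad u_1+w_j(u)\le v_j+h_j .
\end{equation}
Draw independent uniform signs $\sigma_{t,j}$. The two parts of the theorem use the
following choices.
\begin{enumerate}
\item[(a)] Let $J=\lfloor\sqrt{B/2}\rfloor\ge\sqrt B/3$ and $v_j=jp/J$. Let $\mu_t$
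be uniform, and let
\[
g_t(u,a)=u_1+a\sum_{j=1}^{2J-1}\sigma_{t,j}w_j(u).
\]
\item[(b)] Let $J=\max\{1,\lfloor(B-1)/4\rfloor\}\ge B/8$ and $v_j=j^2p/J^2$. Let
$\mu_t$ play $\sigma_{t,j}$ on $\{w_j>0\}$ for $j\le J$, and $+1$ elsewhere. Let
\[
g_t(u,a)=u_1-\sum_{j=1}^{J}\one[a\ne\sigma_{t,j}]\,w_j(u).
\]
\end{enumerate}
In both cases \eqref{eq:consistent} holds and $g_t(\cdot,a)$ is $3$-Lipschitz. By
\eqref{eq:range}, $0\le g_t\le2p\le1/2$ on the bumps. In (a), $\mu$ does not depend
on the signs, so revealing it gives no information about them.

Say that $(t,v_j\mathbf e)$ is at level $j$ and that $\bot$ is at level $0$. The
run starts at level $J$. It suffices to show that it reaches level $0$ within $B-1$
steps with probability at least $1/8$, on average over the signs.

\begin{lemma}[Posterior of the signs]\label{lem:post}
Given the data, the signs are independent. The posterior mean $\xi_{t,j}$ of
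$\sigma_{t,j}$ depends only on the data of horizon $t$, and
\[
\EE\,\xi_{t,j}^2\le16\cdot3^d\,n\,h_j^{d+2}/v_j .
\]
\end{lemma}

\begin{proof}
The law of each label depends on at most one sign, so the likelihood factorizes.
Fix the query pairs. Let $P_\pm$ be the laws of the horizon-$t$ labels in
$\{w_j>0\}$ when $\sigma_{t,j}=\pm1$. Then
\[
\EE[\xi_{t,j}^2\mid\text{query pairs}]=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}
\le\sum\bigl(\sqrt{P_+}-\sqrt{P_-}\bigr)^2 .
\]
The right side is a squared Hellinger distance, which is subadditive over
independent labels. One label with possible means $y,y'\le1/2$ contributes at most
\[
2(\sqrt y-\sqrt{y'})^2\le2(y-y')^2/(y+y').
\]
In (a), $|y-y'|\le2h_j$ and $y+y'\ge v_j$. In (b), $|y-y'|\le h_j$ and
$y+y'\ge v_j/2$. So each label contributes at most $8h_j^2/v_j$. The expected
number of these labels is at most $2\cdot3^dnh_j^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
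At horizon $t\ge2$ and level $j\in\{1,\dots,2J-1\}$, action $a$ leads to level
$j+a\sigma_{t,j}$. Stop at level $0$, at level $2J$, or after $B-1$ steps. Let
$\mathcal D$ be the event of stopping at level $0$.

Let $\PP$ be the true joint law. Let $\QQ$ give the same law to the data and the
learner's random seed, but make the signs uniform and independent of both. Every
step uses a new sign. Under $\QQ$, the level is therefore a stopped simple random
walk, independent of the data.

Started at $J$, a simple random walk reaches $\{0,2J\}$ in expected time
$J^2\le B/2$. Before that, it visits level $j$ on average $\min\{j,2J-j\}\le j$
times. Markov's inequality and symmetry give $\QQ(\mathcal D)\ge1/4$.

With sums over the pairs $(t,j)$ at which a step is taken, put
\[
\Sigma_1=\sum\sigma_{t,j}\xi_{t,j},\qquad\Sigma_2=\sum\xi_{t,j}^2 .
\]
Under $\QQ$, $\Sigma_1$ is a sum of martingale differences. Lemma~\ref{lem:post}
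and the independence of the walk from the data give
\begin{align*}
\EE_\QQ\Sigma_1^2=\EE_\QQ\Sigma_2
&\le\sum_{j=1}^{2J-1}j\cdot\frac{16\cdot3^dn(p/J)^{d+1}}{j}\\
&\le\frac{32\cdot9^d\,np^{d+1}}{B^{d/2}}
\le32\cdot9^d\cdot10^{-3(d+1)}\le\frac1{500}.
\end{align*}
So the event $\mathcal T=\{\Sigma_1\ge-1/4,\ \Sigma_2\le1/4\}$ has
$\QQ(\mathcal T^c)\le(16+4)/500=0.04$.

On the data, the seed and the stopped path, the likelihood ratio is
$d\PP/d\QQ=\prod(1+\sigma_{t,j}\xi_{t,j})$, over the same pairs. On $\mathcal T$,
every factor has $|\xi_{t,j}|\le1/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
the ratio there is at least $e^{\Sigma_1-\Sigma_2}\ge e^{-1/2}$. Hence
\[
\PP(\mathcal D)\ge e^{-1/2}(0.25-0.04)>1/8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Now the level stays at $j$ if $a=\sigma_{t,j}$, and drops to $j-1$ otherwise. Since
$h_j\le2jp/J^2$, Lemma~\ref{lem:post} gives
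\[
\EE\,\xi_{t,j}^2\le\frac{64\cdot6^d\,np^{d+1}}{J^{d+2}}
\le4096\cdot48^d\cdot10^{-3(d+1)}\le\frac14 .
\]
Given the data and the past, the learner drops with probability at least
$r_{t,j}=(1-|\xi_{t,j}|)/2$, and $\EE\,r_{t,j}\ge1/4$.

Given the data, consider a comparison chain that starts at $J$, is absorbed at $0$,
and drops with probability exactly $r_{t,j}$. Couple it with the learner so that,
when both are at the same level, a drop of the chain forces a drop of the learner.
Drops have size one, so the learner is never above the chain.

The chain's level at horizon $t$ depends only on its own randomness and the data
of larger horizons. These are independent of $(r_{t,j})_j$. Averaged over the data,
the chain thus drops with conditional probability at least $1/4$ at each step
before absorption. It reaches $0$ with probability at least
$\PP(\mathrm{Bin}(B-1,1/4)\ge J)$. If $J=1$, this is at least $1/4$. Otherwise it
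is at least $1/2$, because a binomial law has a median no smaller than the integer
part of its mean \citep{kaas1980}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
For the lower bounds, take the largest $p$ allowed in Theorem~\ref{thm:lower}. Let
$q_0$ put mass $p^\beta$ on $x_0$ and the rest on $\top$. Then
$\Hard(u)=p^\beta\one[u>p]\le u^\beta$, and the expected gap is at least
$p^\beta/8$ for some choice of signs.

For the upper bounds, use Theorem~\ref{thm:main}(b) and (c) with
$\delta=(2N)^{-\beta}$. The additive terms of order $\delta$ are no larger than the
claimed rates, up to a constant.

Finally let $\beta<1$ and $\tau=13(B^{d/2}/n)^{1/(d+1)}$. Apply
Theorem~\ref{thm:main}(a) with a point mass at each initial state $x$. The filter
prover fails there with probability at most $\min\{1,\tau/V_B^\mu(x)\}$. Therefore
\[
\EE\,\Gap(\hat\pi)\le\int_0^1\Hard(\tau/y)\,dy\le\frac{\tau^\beta}{1-\beta}.
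\qedhere
\]
\end{proof}

\end{document}
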